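# The Asymptotically Largest Gap Between Two Disagreement Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Darnstädt proved the optimal PAC bound for intersection-closed classes by replacing Hanneke's disagreement coefficient $\theta_H$ with the smaller realizable coefficient $\theta_R$. We determine how much this replacement can gain. If the VC-dimension is at most $d\ge2$ and $\theta_R\le\theta$, then the largest possible value of $\theta_H$ is $(e+o(1))(d-1)\,\theta\ln\theta$ as $\theta\to\infty$, uniformly in $d$. The upper bound holds for each target and each distribution separately, assuming for measurability that the domain or the class is countable. The lower bound comes from finite intersection-closed classes that have $\theta_R\le\theta$ for all targets and distributions at once.

In particular, for a class of finite VC-dimension the two coefficients are finite together. We also show that the distribution independent $\theta_R$ of such a class is below 2 exactly when the class is an affine space over $\mathbb F_2$.

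*Keywords:* PAC-learning, disagreement coefficient, star number, intersection-closed classes, $\varepsilon$-nets

## 1. Introduction

Consider a concept class of VC-dimension at most $d$. With probability at least $1-\delta$, every concept consistent with $m$ random examples has error at most

$$\frac{24}{m}\left(d\log(880\,\theta)+\log\frac{12}{\delta}\right). \tag{1}$$

Hanneke [1] proved this with $\theta=\theta_H$, his disagreement coefficient [2]. Darnstädt [3, Theorem 7] showed that one may instead take $\theta=\theta_R$, the realizable coefficient of Darnstädt, Simon and Szörényi [4], and deduced that the closure algorithm is optimal for intersection-closed classes. Both coefficients are defined in Section 3. The comparison between them in [3] consists of the inequality

$$\theta_R\le\theta_H$$

and the example of the power set, which has $\theta_R=1$ and $\theta_H=d$. This leaves open how strong the improvement is. For instance, can $\theta_R$ be finite, so that (1) gives the rate $O(1/m)$, when $\theta_H$ is infinite?

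Much has been learned since. Hanneke found the optimal sample complexity for general classes [5]. Hanneke and Yang [6] identified the worst case of $\theta_H$ with the *star number* $\mathfrak s$. Hanneke [7] then bounded the error of consistent learners with $\log(\mathfrak s/d)$ in place of $\log\theta$, and Zhivotovskiy and Hanneke [8] refined this further. To our knowledge, the extremal relation between $\theta_R$ and these parameters has not been determined.

We show that, for VC-dimension at most $d$ and $\theta_R\le\theta$, the largest possible value of $\theta_H$ is

$$e(d-1)\,\theta\ln\theta\ \pm\ O\big(d\,\theta\ln(20+\ln\theta)\big),$$

with an absolute implied constant (Theorem 13, under the countability convention of Section 2). So the answer to the question above is no. On the other hand, the ratio $\theta_H/\theta_R$ is unbounded already in VC-dimension 2. Up to a constant factor, the largest gap also occurs for axis-parallel boxes over finite point sets, with the empty target.

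The closest earlier argument relates $\theta_H$ to the disagreement region of a random version space; see Wiener, Hanneke and El-Yaniv [9]. Combined with (1), it would give an upper bound of the right order, but with a large constant. To reach $e(d-1)$ we use an $\varepsilon$-net that destroys few concepts of small error. We build it by sampling and then repairing, a familiar method for unweighted and weighted nets [10, 11, 12].

Our main example is related to the random set systems of Komlós, Pach and Woeginger [13] and of Eisenstat and Angluin [14]. The additional difficulty is to control every version space, under every distribution and for every target. The example with boxes adapts a set system of Pach and Tardos [15].

## 2. Preliminaries

### 2.1. Notation and basic definitions

A *class* $\mathcal C$ is a nonempty family of measurable subsets of a domain $X$. Throughout, we assume that $X$ or $\mathcal C$ is countable. We write $[n]=\{1,\dots,n\}$.

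Fix a target $t\in\mathcal C$ and a distribution $D$. The *error region* of a concept $c$ is the symmetric difference $c\triangle t$, and $err_{t,D}(c):=D(c\triangle t)$. The family of error regions has the same VC-dimension as $\mathcal C$. For $S\subseteq X$ and $r>0$ put

$$V(S_t):=\{c\in\mathcal C : (c\triangle t)\cap S=\emptyset\},\qquad B(t,r):=\{c\in\mathcal C: err_{t,D}(c)\le r\}.$$

The sets $V(S_t)$ are the *version spaces*. For $V\subseteq\mathcal C$, let $DIS(V)$ be the set of points on which two members of $V$ differ. If $t\in V$, it is the union of the error regions of $V$, and by our convention countably many of them suffice.

A class is *intersection-closed* if it contains the intersection of any two of its members. It is *affine* if its indicator vectors form an affine subspace of $\mathbb F_2^X$.

### 2.2. Two classical bounds

Let $\mathcal H$ have VC-dimension at most $d$, and put $\Phi_d(n):=\sum_{j=0}^d\binom nj$. By Sauer's lemma [16], $\mathcal H$ has at most $\Phi_d(n)$ traces on $n$ points. For $n\ge d\ge1$ we have $\Phi_d(n)\le(en/d)^d$.

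We also use Vapnik's relative deviation bound [17]. Let $\mu_n$ be the empirical measure of $n$ independent draws from $\mu$, and let $0<\gamma,\varepsilon<1$. Then

$$\Pr\big(\exists h\in\mathcal H:\ \mu(h)\ge\varepsilon,\ \mu_n(h)<(1-\gamma)\mu(h)\big)\le4\,\Phi_d(2n)\,e^{-\gamma^2\varepsilon n/4}. \tag{2}$$

## 3. Disagreement coefficients

**Definition 1 (Hanneke [2]).** $\theta_H(\mathcal C\,|\,t,D):=\sup_{r>0}D(DIS(B(t,r)))/r$.

**Definition 2 (Darnstädt, Simon and Szörényi [4]).** $\theta_R(\mathcal C\,|\,t,D)$ is the least $\theta\in[1,\infty]$ such that every $S\subseteq X$ satisfies

$$D(DIS(V(S_t)))\le\theta\cdot\sup_{c\in V(S_t)}err_{t,D}(c). \tag{3}$$

The suprema over all $t$ and $D$ are written $\theta_H(\mathcal C)$ and $\theta_R(\mathcal C)$. Restricting a class to a subset of its domain does not increase $\theta_R(\mathcal C)$. By [3, Lemma 3], $VC(\mathcal C)\le\theta_H(\mathcal C)\le|X|$.

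Suppose that $X$ is finite and that $\mathcal C$ contains $\emptyset$ and all singletons. Taking $D$ uniform and $r=1/|X|$ gives

$$\theta_H(\mathcal C\,|\,\emptyset,D)=\theta_H(\mathcal C)=|X|. \tag{4}$$

The *product* of classes $\mathcal C_1,\dots,\mathcal C_g$ on disjoint domains consists of all unions $c_1\cup\dots\cup c_g$ with $c_i\in\mathcal C_i$.

**Lemma 3.** *The product has VC-dimension $\sum_iVC(\mathcal C_i)$ and realizable coefficient $\max_i\theta_R(\mathcal C_i)$. If all factors are intersection-closed, so is the product.*

*Proof.* A set is shattered exactly when each of its parts is, and intersections are taken part by part. A version space of the product is a product of version spaces. Hence both sides of (3) are sums over the factors, and $\theta_R$ is at most the maximum. Restriction to one factor gives equality. □

**Example 4.** The class consisting of $\emptyset$ and the singletons of $[q]$ has VC-dimension 1 and $\theta_R=q$. The product of $d$ copies has $\theta_R=q$ and $\theta_H=dq$. The power set is the case $q=1$.

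This example suggests the inequality $\theta_H\le d\,\theta_R$. It fails in general, but it holds in the following two boundary cases.

**Lemma 5.** *If $VC(\mathcal C)\le1$, then $\theta_H(\mathcal C\,|\,t,D)\le\theta_R(\mathcal C\,|\,t,D)$ for all $t$ and $D$.*

*Proof.* Write $W:=DIS(B(t,r))$ as a countable union of error regions $g_i$, each of mass at most $r$. For $S:=X\setminus W$ we have $DIS(V(S_t))=W$.

Let $h\subseteq W$ be an error region. If $g_i\cap h$ and $g_j\cap h$ were incomparable, then $\emptyset,g_i,g_j,h$ would shatter two points. So $h$ is the union of a countable chain of sets of mass at most $r$, and $D(h)\le r$. Now apply (3). □

**Theorem 6.** *Let $\mathcal C$ have finite VC-dimension $d\ge1$. Then $\theta_R(\mathcal C)<2$ if and only if $\mathcal C$ is affine. In that case $\theta_H(\mathcal C)=d$.*

*Proof.* Let $\mathcal C$ be affine. Its dimension is then $d$, and each version space $V$ is affine of some dimension $j\le d$. If $j\ge1$, a uniform member of $V\setminus\{t\}$ errs on each point of $DIS(V)$ with probability $2^{j-1}/(2^j-1)$. Thus $\theta_R(\mathcal C)\le2-2^{1-d}$. Moreover, the error regions of $B(t,r)$ are spanned by at most $d$ of them, and these cover $DIS(B(t,r))$. So $\theta_H(\mathcal C)\le d$, and equality follows.

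Conversely, let $\theta_R(\mathcal C)<2$. We may assume that $X$ is finite. Indeed, if all finite restrictions are affine, then $|\mathcal C|\le2^d$, and $\mathcal C$ arises from one such restriction by repeating coordinates.

We show by induction on $|V|$ that every version space $V$, including $\mathcal C$ itself, is affine. Let $|V|\ge2$. Each $x\in DIS(V)$ splits $V$ into two smaller version spaces $A_x,B_x$. They are affine, of sizes $2^a\ge2^b$, and $|V|$ determines $a$ and $b$. Recall that every coordinate is constant or balanced on an affine space.

Suppose that $a>b$. If $B_y\ne B_x$, then $y$ is not constant on $A_x$, so $|B_y\cap A_x|=2^{a-1}$. This forces $b=a-1$ and $B_y\subseteq A_x$. The sets $B_x$ are therefore equal or disjoint, so no coordinate separates two members of $B_x$, and $b=0$. Some coordinate $y$ splits $A_x$, and hence $|V|=3$. Take the member of $V$ outside $B_x\cup B_y$ as the target, and let $D$ be uniform on $\{x,y\}$. Then (3) requires $\theta\ge2$, a contradiction.

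Hence $a=b$. For nonempty $J\subseteq DIS(V)$, let $N_J$ count the members of $V$ that contain $J$. The first point of $J$ leaves an affine space of size $2^a$. Each further point keeps, halves or empties it. So $2^a$ divides $2^{|J|-1}N_J$.

For $I\subseteq DIS(V)$, the number of $c\in V$ with $|c\cap I|$ odd is

$$\sum_{\emptyset\ne J\subseteq I}(-2)^{|J|-1}N_J,$$

which is a multiple of $|V|/2$. Thus every parity is constant or balanced on $V$. The uniform distributions on $V$ and on its affine hull therefore have the same Fourier coefficients, and $V$ equals its hull. □

## 4. Bounds on the gap

For $\theta\ge1$ we write $L:=20+\ln\theta$ throughout this section.

### 4.1. The upper bound

The factor $d-1$ comes from a weighted form of Sauer's lemma.

**Lemma 7.** *Let $\mathcal I\subseteq2^{[n]}$ have VC-dimension at most $d$, where $d\ge1$, and let $\kappa_1,\dots,\kappa_n\ge0$. Then*

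$$\sum_{\emptyset\ne I\in\mathcal I}\ \min_{i\in I}\kappa_i\ \le\ \Phi_{d-1}(n)\sum_{i=1}^n\kappa_i .$$

*Proof.* For $\lambda>0$, let $u$ be the number of indices with $\kappa_i>\lambda$. By Sauer's lemma, at most $\sum_{j=1}^d\binom uj\le u\,\Phi_{d-1}(n)$ nonempty members of $\mathcal I$ consist of such indices only. Integrate over $\lambda$. □

**Theorem 8.** *Let $d\ge1$, $VC(\mathcal C)\le d$ and $\theta_R(\mathcal C\,|\,t,D)\le\theta$. Then*

$$\theta_H(\mathcal C\,|\,t,D)\le T:=e\theta\big((d-1)\ln\theta+21\,d\ln L\big).$$

*Proof.* By Lemma 5 we may assume $d\ge2$. Suppose that $W:=DIS(B(t,r))$ has $D(W)>Tr$ for some $r$. Let $\mu$ be $D$ conditioned on $W$. We construct a random set $S$ that contradicts (3).

Cover $W$ by a sequence of error regions of concepts in $B(t,r)$. For $x\in W$, let $h_x$ be the first of them that contains $x$. Then $h_x\subseteq W$ and $\mu(h_x)\le1/T$. Define the *cost* of a point $y$ by

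$$\kappa(y):=\mu\{x\in W:y\in h_x\}.$$

By Fubini's theorem, $\int\kappa\,d\mu\le1/T$.

Put

$$\gamma:=\frac1L,\qquad\varepsilon:=\frac{1/e-3\gamma}{\theta},\qquad n:=\lceil d\theta L^5\rceil .$$

Since $L\ge20$, we have $\varepsilon\ge1/(5\theta)$ and $d\theta\le T\le n$. Both $2en/d$ and $en/(d-1)$ are at most $\theta L^6$, and $n/T\le L^6$. Also $(1-\gamma)\varepsilon\ge(1-10\gamma)/(e\theta)$, so

$$(1-\gamma)\varepsilon T\ \ge\ (d-1)\ln\theta-10d+10.5\,d\ln L\ \ge\ (d-1)\ln\theta+7d\ln L. \tag{5}$$

*The set $S$.* Draw $y_1,\dots,y_n$ independently from $\mu$, and mark each index independently with probability $T/n$. A *trace* is a set $\{i:y_i\in h\}$, where $h$ is an error region. Call a trace *heavy* if it has at least $(1-\gamma)\varepsilon n$ elements. For each heavy trace with no marked index, choose one of its points of least cost, and call it a *repair point*. Let $S$ consist of $X\setminus W$, the marked points and the repair points. Set

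$$Z:=\mu\{x\in W:h_x\cap S=\emptyset\}.$$

*An upper bound on $\mathbb EZ$.* We have $\gamma^2\varepsilon n/4\ge dL^2$ and $\Phi_d(2n)\le(\theta L^6)^d\le e^{2dL}$. By (2), except with probability at most $4e^{2dL-dL^2}\le\gamma$, every error region with $\mu(h)\ge\varepsilon$ has a heavy trace and therefore meets $S$.

On this event, all error regions of $V(S_t)$ have $\mu$-mass below $\varepsilon$. They lie in $W$, so (3) gives $\mu(DIS(V(S_t)))\le\theta\varepsilon$. Every $x$ with $h_x\cap S=\emptyset$ belongs to $DIS(V(S_t))$. Hence

$$\mathbb EZ\le\theta\varepsilon+\gamma=1/e-2\gamma. \tag{6}$$

*A lower bound on $\mathbb EZ$.* For fixed $x$, the probability that $h_x$ contains no marked point is

$$\big(1-\mu(h_x)T/n\big)^n\ge(1-1/n)^n>1/e-\gamma .$$

A repair point $y$ decreases $Z$ by at most $\kappa(y)$. Given $y_1,\dots,y_n$, a heavy trace has no marked index with probability at most $e^{-(1-\gamma)\varepsilon T}$. By Lemma 7 and (5), the expected total cost of the repair points is at most

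$$e^{-(1-\gamma)\varepsilon T}\,\Phi_{d-1}(n)\,\frac nT\ \le\ \theta^{-(d-1)}L^{-7d}\,(\theta L^6)^{d-1}L^6=L^{-d}\le\gamma .$$

So $\mathbb EZ>1/e-2\gamma$, contradicting (6). □

### 4.2. The lower bound

We need a set system in which every subset $U$ contains a member carrying a fixed share of its weight. When $U$ has density $p$, we use members of size about $pk$. A random set of that size lies in $U$ with probability about $p^{pk}$. This is smallest at $p=1/e$, which explains the constant $e$.

**Lemma 9.** *Let $d\ge2$, $k\ge3$ and $n\ge k^{16}\exp\big(\frac{k}{e(d-1)}\big)$ be integers. There is a family $\mathcal F\subseteq2^{[n]}$ with the following properties.*

1. *It contains all sets of size at most $d-1$, and any two distinct members share at most $d-1$ points.*
2. *For every $U\subseteq[n]$ and every $w:U\to[0,\infty)$, some $E\in\mathcal F$ satisfies $E\subseteq U$ and $w(E)\ge\frac{k-2}{n}\,w(U)$.*

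*Proof.* We first reduce property 2 to finitely many conditions. The case $w(U)=0$ is trivial, so normalize to $w(U)=kn$. We need $w(E)\ge k(k-2)$. If some point has weight at least $k^2$, its singleton suffices. Otherwise $v:=\lfloor w\rfloor$ satisfies

$$|U|\ge n/k,\qquad v:U\to\{0,\dots,k^2-1\},\qquad v(U)\ge(k-1)n .$$

Call any such pair $(U,v)$ a *demand*. A set $E$ *meets* it if $E\subseteq U$ and $v(E)\ge k(k-2)$. There are at most $(k^2+1)^n$ demands, and it suffices to meet all of them.

Perform $N:=\lceil(n/k^3)^d/(4k^2)\rceil$ trials. In each, choose $J$ uniformly from $[k]$ and then draw $z_1,\dots,z_J$ independently and uniformly from $[n]$. Accept $\{z_1,\dots,z_J\}$ if it shares at most $d-1$ points with every set accepted earlier. The accepted sets, together with all sets of size at most $d-1$, satisfy property 1.

Fix a demand and a trial, and condition on all earlier trials. Put $p:=|U|/n\in[1/k,1]$ and $j:=\lceil pk\rceil$. Since $p^p\ge e^{-1/e}$,

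$$\Pr(J=j\text{ and }z_1,\dots,z_j\in U)=\frac{p^j}{k}\ge\frac{p\cdot p^{pk}}{k}\ge\frac{e^{-k/e}}{k^2}.$$

Condition on this event as well, so that the $z_i$ are independent and uniform in $U$. We have three estimates.

- The sum $\sum_iv(z_i)$ is at most $k^3$ and has mean $j\,v(U)/|U|\ge k(k-1)$. It is therefore at least $k(k-2)$ with probability at least $1/k^2$.
- Two of the $z_i$ coincide with probability at most $\binom j2/|U|\le k^3/(2n)\le1/(4k^2)$.
- A given earlier set contains at least $d$ of the $z_i$ with probability at most $k^d(k/|U|)^d\le(k^3/n)^d$. There are at most $N-1$ earlier sets, so rejection has probability at most $1/(4k^2)$.

Thus, whatever happened earlier, the trial yields an accepted set meeting the demand with probability at least $e^{-k/e}/(2k^4)$. The demand is never met with probability at most

$$\exp\left(-\frac{Ne^{-k/e}}{2k^4}\right)\le\exp\left(-\frac{n\cdot n^{d-1}e^{-k/e}}{8k^{3d+6}}\right)\le\exp\left(-\frac{nk^{13d-22}}{8}\right)\le e^{-nk^4/8}.$$

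Since $k^4/8>\ln(k^2+1)$, all demands are met with positive probability. □

Lemma 9 controls the empty target. Positive examples can leave version spaces about which it says nothing. We handle these by taking disjoint copies, so that one positive example confines the version space to a small part of the domain.

**Lemma 10.** *For $d,k,n$ as in Lemma 9, there is an intersection-closed class $\mathcal C$ on $kn$ points that contains $\emptyset$ and all singletons, has $VC(\mathcal C)\le d$, and satisfies*

$$\theta_R(\mathcal C)\le\frac{k+1}{k-2}\,n .$$

*Proof.* Let $X$ be the disjoint union of $k$ copies $Y_1,\dots,Y_k$ of $[n]$. A concept is a member of $\mathcal F$ placed in one of the copies.

Distinct concepts share at most $d-1$ points, so their intersection is a concept. Shattering $d+1$ points would require two distinct concepts sharing $d$ points. Hence $VC(\mathcal C)\le d$.

Fix $t,S,D$. Put $V:=V(S_t)$, and let $R$ be the largest error in $V$.

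If $S\cap t\ne\emptyset$, all members of $V$ lie in the same copy. Every point of $DIS(V)$ has mass at most $R$, so $D(DIS(V))\le nR$.

If $S\cap t=\emptyset$, then $V$ consists of the concepts disjoint from $S$. In particular $\emptyset\in V$, so $D(t)\le R$. For each $b\in[k]$, Lemma 9 gives $c_b\in V$ with $c_b\subseteq Y_b$ and

$$D(Y_b\setminus S)\le\frac{n}{k-2}\,D(c_b).$$

If $t$ misses $Y_b$, then $D(c_b)\le err_{t,D}(c_b)\le R$. There is at most one other index $b$, and for it $D(c_b)\le err_{t,D}(c_b)+D(t)\le2R$. Summing over $b$ gives

$$D(DIS(V))\le D(X\setminus S)\le\frac{k+1}{k-2}\,nR .$$

Thus (3) holds with the stated constant in both cases. □

**Theorem 11.** *For every integer $d\ge1$ and real $\theta\ge1$, there is an intersection-closed class $\mathcal C$ on a finite domain $X$, containing $\emptyset$ and all singletons, such that $VC(\mathcal C)\le d$, $\theta_R(\mathcal C)\le\theta$ and*

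$$\theta_H(\mathcal C)=|X|\ge e\theta\big((d-1)\ln\theta-51\,d\ln L\big).$$

*Proof.* If $\ln\theta<51\ln L$, the right side is negative and the power set of $[d]$ suffices. Otherwise $\Lambda:=\ln\theta-49\ln L$ lies in $[2,L]$.

First let $2\le d\le L+1$, and put

$$k:=\lfloor e(d-1)\Lambda\rfloor,\qquad n:=\left\lfloor\frac{k-2}{k+1}\,\theta\right\rfloor .$$

Then $5\le k\le L^3\le\theta$, and

$$k^{16}\exp\left(\frac k{e(d-1)}\right)\le L^{48}e^{\Lambda}=\frac\theta L\le n .$$

Lemma 10 gives a class with $\theta_R\le\theta$ whose domain has size

$$kn\ge(k-3)\theta-k\ge\big(e(d-1)\Lambda-5\big)\theta .$$

For $d=1$, the power set of one point satisfies the last bound too.

For general $d$, write $d$ as a sum of $g:=\lceil d/L\rceil$ positive integers, each at most $L+1$, and take the product of the corresponding classes. By Lemma 3, only the size of the domain remains to be checked. Using $g\le1+d/L$, $g\le d$ and $\Lambda\le L$, we get

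$$|X|\ge\big(e(d-g)\Lambda-5g\big)\theta\ge e\theta\big((d-1)\Lambda-3d\big)\ge e\theta\big((d-1)\ln\theta-51\,d\ln L\big).$$

Finally, $\theta_H(\mathcal C)=|X|$ by (4). □

For the empty target, a gap of the same order occurs in a standard intersection-closed class. The set system below and its embedding in $\mathbb R^4$ follow Pach and Tardos [15]. We need a weighted version of their covering argument.

**Proposition 12.** *Let $N\ge4$ and $\ell\ge1$. There is a finite $X\subset\mathbb R^N$ such that the class $\mathcal C$ of axis-parallel boxes restricted to $X$ satisfies, for the uniform distribution $D$,*

$$\theta_R(\mathcal C\,|\,\emptyset,D)\le3^{\ell+1},\qquad\theta_H(\mathcal C\,|\,\emptyset,D)=\lfloor N/4\rfloor\,\ell\,3^\ell .$$

Since $VC(\mathcal C)\le2N$, this matches Theorem 8 up to a constant factor.

*Proof.* Let $Q:=\{0,1,2\}^\ell$ and $P:=[\ell]\times Q$. For $x,y\in Q$ define

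$$c_{x,y}:=\{(i,w)\in P:\ w_j=y_j\text{ for all }j\le i,\ \ w_j=x_j\text{ for all }j\ge i\}.$$

Number the words $y$ from $1$ to $3^\ell$ lexicographically, and number the words $x$ likewise, reading from the right. Then $(i,w)\in c_{x,y}$ means $\alpha\le x\le\beta$ and $\alpha'\le y\le\beta'$, with endpoints depending on $(i,w)$.

Represent $(i,w)$ by $(\alpha,-\beta,\alpha',-\beta')\in\mathbb R^4$. This map is injective. Put $M:=3^\ell+1$. The box with corners $(-M,-M,-M,-M)$ and $(x,-x,y,-y)$ cuts out $c_{x,y}$.

Let $X$ consist of $\lfloor N/4\rfloor$ copies of $P$, each using its own four coordinates and having all other coordinates equal to $-M$. Any union of one set $c_{x,y}$ from each copy is cut out by a box. So are $\emptyset$ and the singletons, and (4) gives the value of $\theta_H$.

Fix $U\subseteq P$. For each $i$ we independently choose a random permutation $\pi_i$ of $Q$ that changes only position $i$. Consider a triple of words that differ only in that position. If none of them has $(i,w)\in U$, permute the triple cyclically. Otherwise choose one such $w$ uniformly, keep it fixed, and swap the other two.

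Now take $x=w^0$ uniform in $Q$, and put $w^i:=\pi_i(w^{i-1})$ and $y:=w^\ell$. Then $(i,w)\in c_{x,y}$ exactly when $w^{i-1}=w^i=w$. Hence $c_{x,y}\subseteq U$. Since $w^{i-1}$ is uniform and independent of $\pi_i$, each point of $U$ belongs to $c_{x,y}$ with probability at least $3^{-\ell-1}$.

Given $S\subseteq X$, apply this in each copy to the points outside $S$. The union is a random member of $V(S_\emptyset)$ with expected error at least $3^{-\ell-1}D(X\setminus S)$. This proves (3) with $\theta=3^{\ell+1}$. □

### 4.3. The main result

Let $G(d,\theta)$ be the supremum of $\theta_H(\mathcal C)$ over all classes with $VC(\mathcal C)\le d$ and $\theta_R(\mathcal C)\le\theta$.

**Theorem 13.** *For all $d\ge1$ and $\theta\ge1$,*

$$\big|\,G(d,\theta)-e(d-1)\,\theta\ln\theta\,\big|\le51e\,d\,\theta\ln(20+\ln\theta).$$

*For $d\ge2$ it follows that $G(d,\theta)=(e+o(1))(d-1)\theta\ln\theta$ as $\theta\to\infty$, uniformly in $d$, and that $G(d,\theta)=\Theta(d\,\theta\ln(2\theta))$ for all $\theta\ge1$.*

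*The same estimates hold if only finite intersection-closed classes are admitted. They also hold if both coefficients are taken at a single pair $(t,D)$ and the supremum ranges over triples $(\mathcal C,t,D)$.*

*Proof.* Theorem 8 gives the upper bound in all three versions. Theorem 11 and (4) give the lower bound. For $\theta$ below any absolute constant, the power set of $[d]$ supplies the lower bound of order $d\,\theta\ln(2\theta)$. □

**Corollary 14.** *Let $\mathcal C$ have finite VC-dimension $d\ge1$.*

1. *$\theta_R(\mathcal C\,|\,t,D)$ is finite if and only if $\theta_H(\mathcal C\,|\,t,D)$ is. The same holds for $\theta_R(\mathcal C)$ and $\theta_H(\mathcal C)$.*
2. *If $\theta_H(\mathcal C\,|\,t,D)=\infty$, then $\theta_R(\mathcal C'\,|\,t,D)=\infty$ for every class $\mathcal C'\supseteq\mathcal C$ of finite VC-dimension.*
3. *$\ln(\theta_H(\mathcal C)/d)=O(\ln(2\theta_R(\mathcal C)))$.*

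*Proof.* Parts 1 and 3 follow from Theorem 8 and the inequality $\theta_R\le\max\{1,\theta_H\}$ from [3, 4]. For part 2, note that $\theta_H$ cannot decrease when the class grows. □

## 5. Conclusions and final remarks

Passing from $\theta_H$ to $\theta_R$ lowers the bound (1) by at most

$$\frac{24d}{m}\big(\log d+\log\ln(2\theta_R)+O(1)\big).$$

For every $d\ge2$, intersection-closed classes attain this saving up to the $O(1)$ term. The replacement never turns an infinite bound into a finite one, even if a larger hypothesis class is allowed. By Corollary 14(3) and the identity $\theta_H(\mathcal C)=\mathfrak s$ from [6], the star number bound of [7] implies the distribution independent form of [3, Theorem 7] up to constants.

Our examples also limit the use of $\theta_R$ in active learning. Take the class of Theorem 11, the uniform distribution and accuracy $\varepsilon<1/|X|$. A learner with confidence $1-\delta$ must distinguish $\emptyset$ from every singleton. Under the empty target it therefore queries each point with probability at least $1-2\delta$. For $d\ge2$, its expected number of labels is at least $(1-2\delta)(e-o(1))(d-1)\theta\ln\theta$, although $\theta_R(\mathcal C)\le\theta$.

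We have not optimized the error term of Theorem 13, which is small relative to the main term only for very large $\theta$. At the other end, Theorem 6 and Example 4 show that $G(d,\theta)=d$ for $\theta<2$, while $G(d,2)\ge2d$. The second-order term for large $\theta$, and the exact growth in $d$ for fixed $\theta\ge2$, remain open.
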